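# Time Series Learnability under Small Discrepancy Equals Online Learnability for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online-to-batch conversion turns a regret bound into a forecasting guarantee for non-stationary non-mixing time series of small discrepancy. We prove a converse. Fix a bounded closed convex hypothesis set in a separable Banach space, and allow all bounded convex Lipschitz losses. The minimax excess forecasting error can be made arbitrarily small, by taking a long series and a small positive discrepancy, if and only if sublinear regret is achievable.

Independent data behave differently. In the same generality, we show that the i.i.d. minimax error is within absolute constants of the classical Rademacher complexity of the linear losses, and that bagged empirical risk minimization attains it. On the unit ball of a Banach space, i.i.d. learning is therefore possible exactly when the dual has nontrivial type, and time series prediction exactly when the space is super-reflexive.

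The equivalence concerns learnability and does not extend to rates. In dimension $d$, the i.i.d. rate remains attainable from $T$ dependent observations, up to a discrepancy term and powers of $\log(dT)$.

**Keywords:** time series prediction, online learning, discrepancy, stochastic convex optimization, bagging, non-stationary, non-mixing.

## 1. Introduction

A forecaster of demand, prices or weather observes one trajectory of a process and must commit to a predictor for the next step. The observations are dependent, their law changes over time, and the experiment cannot be repeated.

Learning theory has two ways of modeling this task. The statistical scenario restricts the process, for instance to be mixing (Yu, 1994; Agarwal and Duchi, 2013) or to have independent terms with drifting laws (Mohri and Muñoz Medina, 2012; Mazzetto and Upfal, 2023). The online scenario allows any sequence and asks only for small regret.

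Kuznetsov and Mohri (2015, 2016) connected the two. They allow arbitrary dependence and measure non-stationarity by a *discrepancy*, which records how much the conditional error of a hypothesis changes with time. Extending the conversion of Cesa-Bianchi et al. (2004), they show that for convex losses the average of the online iterates has an excess error controlled by the regret and the discrepancy.

Is the regret term needed? When the discrepancy is tiny, each observation is an almost unbiased estimate of the error of every hypothesis, just as in an i.i.d. sample. Could a forecaster that sees the whole series at once succeed where every online algorithm fails? If not, is the obstacle dependence, or is it already present for i.i.d. data?

We answer these questions for the class of all bounded convex Lipschitz losses, on any bounded closed convex set in a separable Banach space.

- **Dependent data (Theorem 4).** If sublinear regret is impossible, every forecaster has worst-case excess error at least a fixed constant, for every sample size and every positive discrepancy.
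- **Independent data (Theorem 6).** The i.i.d. minimax excess error lies between $\mathfrak R_T/8$ and $3\mathfrak R_T$, where $\mathfrak R_T$ is the classical Rademacher complexity of the linear losses. It can be $O(1/\sqrt T)$ when the regret is linear, so the obstacle is dependence.
- **Finite covers (Theorem 7).** When the hypothesis set has a finite cover at scale $1/T$, dependence costs at most a power of the iterated logarithm of its size and of $\log T$.

The closest earlier converse is due to Dawid and Tewari (2020). For binary classification and scalar regression, they show that minimizing the time-averaged conditional risk under all processes is equivalent to online learning. They place no restriction on how conditional risks vary. Our lower bound must keep the conditional risk of every hypothesis almost constant at every step.

The regret of convex problems is governed by martingale type (Srebro et al., 2011). For i.i.d. data, empirical risk minimization can fail even in Hilbert space (Shalev-Shwartz et al., 2010; Feldman, 2016). It attains the Rademacher rate up to a term that grows with the dimension (Carmon et al., 2024). The dimension-free upper bounds that we know of for general norms use regret or a uniformly convex regularizer, whereas the lower bounds use Rademacher type (Sridharan, 2012). Theorem 6 closes that gap. Its proof builds on the idea that bagging (Breiman, 1996) stabilizes an arbitrary algorithm (Soloff et al., 2024a,b). All our results concern statistical possibility, and we make no claim about running time.

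Section 2 sets up the problem. Section 3 presents the three theorems, and Section 4 applies them to Banach spaces and to the forecasting of distribution functions. The appendices contain the supporting proofs.

## 2. Learning scenario

Let $\mathfrak B$ be a separable real Banach space and $\mathcal X$ the unit ball of its dual. The hypothesis set $H$ is a nonempty closed convex subset of the unit ball of $\mathfrak B$. Let $\mathcal F$ be the set of convex 1-Lipschitz functions from $H$ to $[-1,1]$.

We identify an observation $Z_t$ with its loss function $f_t=L(\cdot,Z_t)\in\mathcal F$. The learner sees $\mathbf f_1^T=(f_1,\dots,f_T)$ in full and returns $\widehat h\in H$, possibly at random. The *path-dependent error* at time $t$ is
$$\mathcal L_t(h)=\mathbb E\big[f_t(h)\mid \mathbf f_1^{t-1}\big].$$
A process has *discrepancy at most $\Delta$* if, almost surely,
$$|\mathcal L_{T+1}(h)-\mathcal L_t(h)|\le\Delta\qquad\text{for all }t\le T,\ h\in H. \tag{1}$$
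This condition bounds the weighted discrepancies of Kuznetsov and Mohri, so our lower bounds apply to those as well (Appendix B). The minimax excess error is
$$\mathrm{Err}_T(\Delta)=\inf_{\widehat h}\ \sup\ \mathbb E\Big[\mathcal L_{T+1}(\widehat h)-\inf_{h\in H}\mathcal L_{T+1}(h)\Big],$$
where the supremum is over all $\mathcal F$-valued processes satisfying (1). Restricting it to i.i.d. processes defines $\mathrm{Err}^{\rm iid}_T\le \mathrm{Err}_T(0)$.

In the online scenario, $h_t\in H$ is chosen from $\mathbf f_1^{t-1}$, and the minimax regret is
$$\mathrm{Reg}_T=\inf_{\text{algorithms}}\ \sup_{\mathbf f_1^T}\Big[\sum_{t=1}^T f_t(h_t)-\inf_{h\in H}\sum_{t=1}^T f_t(h)\Big].$$

For a weight vector $\mathbf q$ in the simplex and independent uniform signs $\sigma_t$, let
$$\mathfrak R(\mathbf q)=\sup_{x_1,\dots,x_T\in\mathcal X}\mathbb E_\sigma\sup_{h\in H}\sum_{t=1}^T q_t\sigma_t\langle x_t,h\rangle .$$
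We write $\mathfrak R_T$ when the weights are uniform. The sequence $T\mathfrak R_T$ is nondecreasing and subadditive, so $\lim_T\mathfrak R_T=\inf_T\mathfrak R_T$. We also use two standard estimates, proved in Appendix A:
$$\mathfrak R_{kT}\ge \frac{\mathfrak R_T}{\sqrt{2k}}\quad(k\in\mathbb N),\qquad\qquad \mathrm{Err}^{\rm iid}_T\ge\frac{\mathfrak R_T}{8}. \tag{2}$$

Under pointwise convergence, $\mathcal F$ and $\mathcal X$ are compact metrizable spaces. Learning rules are required to be universally measurable. The selections made below can be taken to be so by the Jankov–von Neumann theorem.

## 3. Theory

We treat general processes in Section 3.1, independent ones in Section 3.2, and hypothesis sets with finite covers in Section 3.3.

### 3.1. Dependent sequences

The lower bound uses the following structure. Given $c_0,\dots,c_N\in\mathcal X$ and an interval $I=\{i+1,\dots,i'\}\subseteq[N]$, put
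$$\mu_h(I)=\langle c_{i'}-c_i,h\rangle .$$
This quantity is linear in $h$, additive in $I$, and at most 2 in absolute value. We call $c_0,\dots,c_N$ a *$(\gamma,\delta,M)$-ruler of length $N$* if:

- **(a)** for each $j\in[N]$, some $u_j\in H$ satisfies $\mu_{u_j}(I)\ge\gamma-2\delta$ for every interval $I\ni j$;
- **(b)** for each $h\in H$, any family of disjoint intervals has at most $M$ members with $|\mu_h(I)|>\delta$.

The next lemma is the core of the converse. Its target loss is a maximum of linear functions along a hidden path, as in the oracle lower bounds of Nemirovski and Yudin (1983). Our learner sees entire loss functions, so each observation must conceal part of the path while remaining almost unbiased at every $h$.

**Lemma 1** *Let $\delta>0$, let $K\ge M/\delta$ be a positive integer, and let $D=K^{T+1}$. If there is a $(\gamma,\delta,M)$-ruler of length $2^D$, then*
$$\mathrm{Err}_T(3\delta)\ge\frac{\gamma-5\delta}{6}.$$

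**Proof** Identify $[2^D]$ with the binary strings of length $D$ in lexicographic order. For a string $\theta$ and $0\le s\le D$, let $I_s(\theta)$ be the interval of strings that share the first $s$ digits of $\theta$. Define
$$\varphi_s(h)=-\mu_h(I_s(\theta)),\qquad F_\theta(h)=\frac16\max_{0\le s\le D}\varphi_s(h).$$

*The losses.* A *window* is a set of digit positions $A=\{a+1,\dots,b\}$. Let $S_A$ be the set of strings that agree with $\theta$ outside $A$. For $\theta'\in S_A$, put
$$\psi_{\theta'}(h)=\max_{b\le s\le D}\big[\mu_h(I_b(\theta'))-\mu_h(I_s(\theta'))\big]\ \ge0,$$
and define
$$f_{A,\theta}(h)=\frac16\max\Big\{\max_{s\le a}\varphi_s(h),\ \ \varphi_a(h)+\max_{\theta'\in S_A}\psi_{\theta'}(h)\Big\}.$$
Both $6F_\theta$ and $6f_{A,\theta}$ are maxima of linear functionals, each a signed sum of at most six of the $c_i$. Hence $F_\theta,f_{A,\theta}\in\mathcal F$. Moreover, $f_{A,\theta}$ depends on $\theta$ only through its digits outside $A$.

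*The process.* Fix $\theta$ and let $A_0=[D]$. For $t=1,\dots,T$, divide $A_{t-1}$ into $K$ windows of equal length and let $A_t$ be one of them, chosen uniformly at random. Set $f_t=f_{A_t,\theta}$ for $t\le T$, and $f_{T+1}=F_\theta$.

*The discrepancy.* Fix $h\in H$. For a window $A$ as above, let $R_A=I_a(\theta)\setminus I_b(\theta)$. This is the set of strings whose first disagreement with $\theta$ lies in $A$. Call $A$ *quiet* if $|\mu_h(I)|\le\delta$ for every interval $I\subseteq R_A$. Disjoint windows have disjoint sets $R_A$. By (b), at most $M$ of the $K$ possible values of $A_t$ are not quiet.

Suppose that $A$ is quiet. For $a\le s\le b$, the set $I_a(\theta)\setminus I_s(\theta)$ is a disjoint union of at most two intervals in $R_A$. Thus
$$|\varphi_s(h)-\varphi_a(h)|\le2\delta\qquad(a\le s\le b). \tag{3}$$
If $\theta'\in S_A\setminus\{\theta\}$, then $I_b(\theta')\subseteq R_A$, so $\psi_{\theta'}(h)\le2\delta$. Since $\psi_\theta(h)\ge0$, the maximum over $S_A$ is within $2\delta$ of
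$$\psi_\theta(h)=\max_{s\ge b}\varphi_s(h)-\varphi_b(h).$$
Together with (3), this shows that $6f_{A,\theta}(h)$ is within $4\delta$ of the maximum of $\varphi_s(h)$ over all $s\le a$ and $s\ge b$. By (3) again, that maximum is within $2\delta$ of $6F_\theta(h)$. Hence $|f_{A,\theta}(h)-F_\theta(h)|\le\delta$ for every quiet window.

For the other windows the difference is at most 2. Therefore
$$\big|\mathbb E[f_t(h)\mid A_1,\dots,A_{t-1}]-F_\theta(h)\big|\le\delta+\frac{2M}{K}\le3\delta .$$
This holds for every $h$ and every history. Since $\mathcal L_{T+1}=F_\theta$ is deterministic, the bound is preserved when we condition only on $\mathbf f_1^{t-1}$. The process thus satisfies (1) with $\Delta=3\delta$.

*The error.* Now draw $\theta$ uniformly. Condition on all the windows, on the digits of $\theta$ outside $A_T$, and on the learner's randomness. The windows are nested, so this determines $\mathbf f_1^T$ and $\widehat h$. Since $|A_T|=K$, the string $\theta$ is still uniform over $2^K$ possibilities. By (b), at most $M$ of them have $\mu_{\widehat h}(\{\theta\})>\delta$. Keeping only the term $s=D$ in $F_\theta$ gives
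$$6\,\mathbb E F_\theta(\widehat h)\ge-\mathbb E\,\mu_{\widehat h}(\{\theta\})\ge-\delta-\frac{2M}{2^K}\ge-3\delta .$$
On the other hand, $6F_\theta(u_\theta)\le-\gamma+2\delta$ by (a). Some fixed $\theta$ therefore gives expected excess error at least $(\gamma-5\delta)/6$. ■

Dependence enters through the nesting of the windows. Two independent choices of $A_1$ would usually be disjoint, and no digit would be hidden from both.

It remains to find rulers. A *$\gamma$-ladder of length $N$* consists of pairs $(x_i,h_i)\in\mathcal X\times H$, $i\in[N]$, such that
$$|\langle x_i,h_j\rangle-\langle x_j,h_i\rangle|\ge\gamma\qquad\text{for all }i<j.$$
The following two lemmas are proved in Appendix C.

**Lemma 2** *If $\mathrm{Reg}_T$ is not $o(T)$, then for some $\gamma>0$ there are $\gamma$-ladders of every length.*

**Lemma 3** *Assume that $\mathfrak R_T\to0$ and that there are $\gamma$-ladders of every length. Then, for each $\delta>0$, there is an $M$ such that $(\gamma,\delta,M)$-rulers of every length exist.*

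We can now state the main result.

**Theorem 4** *For $H$ and $\mathcal F$ as in Section 2, the following are equivalent:*

1. *$\mathrm{Reg}_T=o(T)$.*
2. *There is a sequence $\epsilon_T\to0$ such that $\mathrm{Err}_T(\Delta)\le4\Delta+\epsilon_T$ for all $T$ and $\Delta$.*
3. *$\inf_{T\ge1,\ \Delta>0}\mathrm{Err}_T(\Delta)=0$.*

*Moreover, if $\mathfrak R_T\to0$ and there are $\gamma$-ladders of every length, then $\mathrm{Err}_T(\Delta)\ge\gamma/6$ for all $T\ge1$ and $\Delta>0$.*

**Proof** For the last statement, Lemmas 3 and 1 give $\mathrm{Err}_T(\Delta)\ge(\gamma-5\delta)/6$ whenever $0<3\delta\le\Delta$. Let $\delta\to0$.

The implication $1\Rightarrow2$ is the conversion of Kuznetsov and Mohri (2016), taken in expectation. Let $\widehat h$ be the average of the iterates of an online algorithm with regret at most $R$. For any fixed $h$, convexity and (1) give
$$\mathbb E\,\mathcal L_{T+1}(\widehat h)\le\frac1T\sum_t\mathbb E f_t(h_t)+\Delta\le\frac1T\sum_t\mathbb E\,\mathcal L_t(h)+\frac RT+\Delta\le\mathcal L_1(h)+\frac RT+3\Delta .$$
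Since $\inf_h\mathcal L_1(h)\le\inf_h\mathcal L_{T+1}(h)+\Delta$ almost surely,
$$\mathrm{Err}_T(\Delta)\le \frac{\mathrm{Reg}_T}{T}+4\Delta. \tag{4}$$

The implication $2\Rightarrow3$ is immediate.

Finally, suppose that statement 1 fails. If $\mathfrak R_T\not\to0$, then (2) gives $\mathrm{Err}_T(\Delta)\ge\inf_n\mathfrak R_n/8>0$ for all $T$ and $\Delta$. If $\mathfrak R_T\to0$, then Lemma 2 and the last statement give the lower bound $\gamma/6$. In both cases statement 3 fails. ■

The discrepancy in the lower bound may decrease with $T$ as fast as one likes. It must be positive, however: we do not know whether the converse holds at discrepancy exactly zero. The theorem also concerns the full class $\mathcal F$, and a subclass of losses may be easier.

### 3.2. Independent sequences

We now show that independence removes the need for small regret. Fix weights $\mathbf q$ in the simplex and a tolerance $\eta>0$. For $\sigma\in\{\pm1\}^T$, let $g(\sigma)$ be the first point of a fixed dense sequence in $H$ that minimizes
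$$\sum_{t=1}^T q_t(1+\sigma_t)f_t(h)$$
to within $\eta$. This is an approximate empirical risk minimizer on the subsample $\{t:\sigma_t=1\}$, and it does not depend on the other observations. The bagged hypothesis is
$$\widehat h=\mathbb E_\sigma\, g(\sigma). \tag{5}$$
Put $d_t=\mathbb E_\sigma[\sigma_tg(\sigma)]$, so that $\widehat h\pm d_t=\mathbb E_\sigma[g(\sigma)\mid\sigma_t=\pm1]\in H$.

**Lemma 5** *For every sample $\mathbf f_1^T$ and every $h\in H$,*
$$\sum_t q_t\|d_t\|\le\mathfrak R(\mathbf q)\qquad\text{and}\qquad\sum_t q_tf_t(\widehat h+d_t)\le\sum_tq_tf_t(h)+\eta .$$

**Proof** Choose $x_t\in\mathcal X$ with $\langle x_t,d_t\rangle=\|d_t\|$. These functionals depend on the sample but not on $\sigma$. Hence
$$\sum_tq_t\|d_t\|=\mathbb E_\sigma\sum_tq_t\sigma_t\langle x_t,g(\sigma)\rangle\le\mathfrak R(\mathbf q).$$
By Jensen's inequality, $f_t(\widehat h+d_t)\le\mathbb E_\sigma[(1+\sigma_t)f_t(g(\sigma))]$. Multiply by $q_t$, sum over $t$, and use the definition of $g(\sigma)$ to replace it by $h$ at cost $\eta$. ■

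**Theorem 6** *Let $f_1,\dots,f_{T+1}$ be independent, and let $\mathrm{disc}_0(\mathbf q)=\sup_{h\in H}|\mathcal L_{T+1}(h)-\sum_tq_t\mathcal L_t(h)|$. The hypothesis (5) satisfies*
$$\mathbb E\,\mathcal L_{T+1}(\widehat h)\le\inf_{h\in H}\mathcal L_{T+1}(h)+3\,\mathfrak R(\mathbf q)+2\,\mathrm{disc}_0(\mathbf q)+\eta .$$
*In particular, for every $H$ as in Section 2 and every $T$,*
$$\tfrac18\,\mathfrak R_T\le\mathrm{Err}^{\rm iid}_T\le3\,\mathfrak R_T .$$

**Proof** Under independence, each $\mathcal L_t$ is a deterministic 1-Lipschitz function. The point $\widehat h-d_t$ is computed without $f_t$, so it is independent of $f_t$. Thus
$$\begin{aligned}\mathbb E\,\mathcal L_t(\widehat h)&\le\mathbb E\,\mathcal L_t(\widehat h-d_t)+\mathbb E\|d_t\|\\&=\mathbb E f_t(\widehat h-d_t)+\mathbb E\|d_t\|\\&\le\mathbb E f_t(\widehat h+d_t)+3\,\mathbb E\|d_t\| .\end{aligned}$$
By Lemma 5, for every $h\in H$,
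$$\mathbb E\sum_tq_t\mathcal L_t(\widehat h)\le\sum_tq_t\mathcal L_t(h)+3\,\mathfrak R(\mathbf q)+\eta .$$
Replacing $\sum_tq_t\mathcal L_t$ by $\mathcal L_{T+1}$ on both sides costs at most $2\,\mathrm{disc}_0(\mathbf q)$. For the second statement, take uniform weights, let $\eta\to0$, and use (2). ■

For i.i.d. data, convex Lipschitz losses are thus no harder than linear ones, up to an absolute constant.

### 3.3. Hypothesis sets with finite covers

Lemma 1 uses a ruler whose length is doubly exponential in $T$. The next theorem explains why a very large construction is needed. Its proof uses the chain rule for mutual information in the manner of Bayesian regret analyses (Russo and Van Roy, 2016). We start from a hypothesis chosen with knowledge of the process, and repeatedly halve the amount of that knowledge it uses.

**Theorem 7** *Let $H_0\subseteq H$ be a finite $1/T$-net of $H$. Let $m$ be an integer with $1\le m\le T/2$ and $2^m\ge T^2\log|H_0|$. Then, for every $\Delta\ge0$,*
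$$\mathrm{Err}_T(\Delta)\le12\,m^{3/2}\,\mathfrak R_T+6m\Delta+\frac{11m}{T}.$$

**Proof** *Reduction to a finite problem.* Group the functions in $\mathcal F$ by their values on $H_0$, rounded down to multiples of $1/T$. Replace each observation by a fixed representative of its group. This changes it by at most $3/T$ in the supremum norm.

Let $r$ be the function $\mathcal L_1$ of the original process, which is deterministic. By (1), all conditional means of the rounded process are within $\Delta'=2\Delta+3/T$ of $r$. The original excess error of any $h\in H_0$ is at most
$$r(h)-\min_{H_0}r+2\Delta+1/T. \tag{6}$$

From now on, $f_t$ denotes a rounded observation. An instance $\theta$ consists of a law for $\mathbf f_1^T$ and an associated function $r_\theta$. There are finitely many deterministic learners with values in $H_0$. By the minimax theorem, it suffices to give a learner for each finitely supported prior on $\theta$.

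*Halving the information.* Let $n=\lfloor T/(2m)\rfloor$ and $t_j=2nj$. Apply Theorem 6 with $\eta=1/T$ and round its output to $H_0$. This gives a rule $\mathcal A$ with expected excess error at most $\epsilon=3\mathfrak R_n+2/T$ on $n$ i.i.d. observations.

We construct $H_0$-valued random variables $U_0,\dots,U_m$ such that, given $(\theta,\mathbf f_1^{t_j})$, the variable $U_j$ is independent of the later observations. Write
$$J_j=I(U_j;\theta\mid\mathbf f_1^{t_j}).$$
Let $U_0$ minimize $r_\theta$ over $H_0$. Then $J_0\le\log|H_0|$.

Suppose that $U_j$ has been constructed. By the chain rule and data processing,
$$\sum_{t=t_j+1}^{t_{j+1}}I(U_j;f_t\mid\mathbf f_1^{t-1})\le J_j .$$
Fix an index $t$ whose term is at most $J_j/(2n)$. Let $Q$ be the conditional law of $f_t$ given $(U_j,\mathbf f_1^{t-1})$. Draw $f_1',\dots,f_n'$ independently from $Q$ with fresh randomness, and put $U_{j+1}=\mathcal A(f'_1,\dots,f'_n)$. This preserves the required conditional independence, and
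$$\begin{aligned}J_{j+1}&\le I(U_{j+1};\theta,\mathbf f_t^{t_{j+1}}\mid\mathbf f_1^{t-1})\\&\le I(f'_1,\dots,f'_n;U_j\mid\mathbf f_1^{t-1})\\&\le n\,I(f_t;U_j\mid\mathbf f_1^{t-1})\ \le\ J_j/2 .\end{aligned}$$
The first three inequalities use, in order, the chain rule, data processing, and the conditional independence of the $f'_i$.

*The error.* Given $(U_j,\mathbf f_1^{t-1})$, the observation $f_t$ is a further independent draw from $Q$. The guarantee of $\mathcal A$, with comparator $U_j$, yields
$$\mathbb E f_t(U_{j+1})\le\mathbb E f_t(U_j)+\epsilon .$$
Given $(\theta,\mathbf f_1^{t-1})$, both $U_j$ and $U_{j+1}$ are independent of $f_t$. Hence
$$\mathbb E\,r_\theta(U_{j+1})\le\mathbb E\,r_\theta(U_j)+\epsilon+2\Delta' .$$

After $m$ steps, $J_m\le T^{-2}$. The learner draws $\widehat h$ from the conditional law of $U_m$ given $\mathbf f_1^{t_m}$. By Pinsker's inequality, the laws of $(\theta,\widehat h)$ and $(\theta,U_m)$ are within total variation $1/T$. With (6), the expected excess error is at most
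$$m(\epsilon+2\Delta')+2\Delta+3/T\le m\,(3\mathfrak R_n+6\Delta+11/T).$$
Finally, (2) and $T/2\le2mn\le T$ give $\mathfrak R_n\le2\sqrt m\,\mathfrak R_{2mn}\le4\sqrt m\,\mathfrak R_T$. ■

In dimension $d$ there is a net with $|H_0|\le(3T)^d$, so we may take $m=O(\log(2dT))$. If this value exceeds $T/2$, the bound holds trivially. Thus, for every norm on $\mathbb R^d$, the i.i.d. rate is attainable on time series up to logarithmic factors and the discrepancy term.

## 4. Applications

We give two applications, one to the classification of Banach spaces and one to an explicit forecasting problem.

### 4.1. Learning in Banach spaces

The dual $\mathfrak B^*$ has *type* $p\in(1,2]$ if there is a constant $C$ such that $\mathbb E\|\sum_t\sigma_tx_t\|\le C(\sum_t\|x_t\|^p)^{1/p}$ for all finite sequences in $\mathfrak B^*$. It has *nontrivial type* if this holds for some such $p$. A space is *super-reflexive* if every Banach space finitely representable in it is reflexive.

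**Corollary 8** *Let $H$ be the unit ball of a separable Banach space $\mathfrak B$.*

1. *If $\mathfrak B$ is super-reflexive, there are $C,\kappa>0$ such that $\mathrm{Err}_T(\Delta)\le4\Delta+CT^{-\kappa}$ for all $T$ and $\Delta$.*
2. *Otherwise, $\mathrm{Err}_T(\Delta)\ge1/8$ for all $T$ and all $\Delta>0$.*
3. *$\mathrm{Err}_T^{\rm iid}\to0$ if and only if $\mathfrak B^*$ has nontrivial type. Type $p$ gives the rate $O(T^{1/p-1})$.*

*There is a space in which $\mathrm{Err}^{\rm iid}_T=O(1/\sqrt T)$ while $\mathrm{Err}_T(\Delta)\ge1/8$ for all $T$ and all $\Delta>0$.*

**Proof** If $\mathfrak B^*$ has type $p$, then $\mathfrak R_T=O(T^{1/p-1})$. If it has no nontrivial type, it contains almost isometric copies of $\ell_1^T$ for every $T$ (Maurey and Pisier, 1976), so $\mathfrak R_T=1$. Theorem 6 gives statement 3.

If $\mathfrak B$ is super-reflexive, then $H$ is weakly compact and $\mathfrak B^*$ has martingale type $p>1$ (Pisier, 1975). In particular, a sum of $T$ martingale differences of norm at most 1 has expected norm $O(T^{1/p})$. Inequalities (7) in Appendix A and (4) give statement 1.

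If $\mathfrak B$ is not super-reflexive, then for all $\gamma\in(0,1)$ and $N$ there are $x_i\in\mathcal X$ and $h_j\in H$ with $\langle x_i,h_j\rangle=\gamma\,1_{i\le j}$ for $i,j\le N$ (James, 1972). When $\mathfrak R_T\to0$, Theorem 4 gives the lower bound $1/6$. Otherwise $\mathfrak R_T=1$, and (2) gives $1/8$. This proves statement 2.

Finally, James (1978) constructed a non-reflexive space $Y$ of type 2. Let $\mathfrak B$ be a separable non-reflexive closed subspace of $Y^*$. Its dual is a quotient of $Y^{**}$. Type 2 passes to biduals and quotients, so statements 2 and 3 give the last claim. ■

Consequently, on a unit ball, a worst-case error below $1/8$ at a single sample size and a single positive discrepancy implies that online-to-batch conversion achieves a polynomial rate.

### 4.2. Forecasting distribution functions

Let $H_N$ be the set of nondecreasing vectors in $[0,1]^N$, with the supremum norm. Its elements are distribution functions of sub-probability measures on $N$ ordered outcomes, and the norm gives the Kolmogorov distance.

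**Corollary 9** *For $H=H_N$ with $N\ge2$:*

1. *$\mathrm{Err}^{\rm iid}_T\le3/\sqrt T$.*
2. *If $0<\Delta\le1/8$ and $\lceil9/\Delta^2\rceil^{T+1}\le\log_2N$, then $\mathrm{Err}_T(\Delta)\ge1/8$.*
3. *$\mathrm{Err}_T(\Delta)=O\big(m^{3/2}/\sqrt T+m\Delta\big)$, where $m=\lceil\log_2(T^3\log(N+1))\rceil$.*
4. *If $T\le\log_2N$, then $\mathrm{Reg}_T\ge T/2$.*

**Proof** By convexity, in the definition of $\mathfrak R_T$ we may take each $x_t$ to be a signed coordinate functional and $h$ to be a zero–one step function. After sorting the coordinates, the supremum is at most $1/T$ times the largest partial sum of $T$ random signs. Lévy's inequality gives $\mathfrak R_T\le1/\sqrt T$, and statement 1 follows from Theorem 6.

Let $c_0=0$ and let $c_i$ be the $i$th coordinate functional. Then $\mu_h$ is nonnegative with total mass at most 1. With step functions as the $u_j$, every initial segment of this sequence is a $(1,\delta,1/\delta)$-ruler. Lemma 1 with $\delta=\Delta/3$ gives statement 2.

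Rounding values down to multiples of $1/T$ gives a net of size at most $(N+1)^T$. Theorem 7 then gives statement 3, which is trivial if $m>T/2$.

For statement 4, the adversary runs a binary search over the step functions. At the current midpoint $i$, it plays $f_t(h)=|h(i)-y|$, where $y\in\{0,1\}$ is a value farthest from $h_t(i)$. The learner loses at least $1/2$ in each round, and some step function loses nothing. ■

Take $\Delta=(\log\log N)^{-2}$ and a target error of $1/10$. The sample size needed is $O(1)$ for i.i.d. data and $(\log\log N)^{\Theta(1)}$ for time series. An average regret of $1/10$ needs more than $\log_2N$ rounds. The equivalence in Theorem 4 therefore cannot be strengthened to a polynomial relation between sample sizes.

## 5. Conclusion

For the class of all bounded convex Lipschitz losses, online-to-batch conversion succeeds on every hypothesis set on which forecasting under small positive discrepancy is possible. This limitation comes from dependence: with i.i.d. data, the classical Rademacher complexity determines the minimax error up to constants. The case of discrepancy exactly zero remains open, as does the exact rate for time series on a general online learnable set.

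## Appendix A. Classical and Sequential Complexities

The facts in this appendix are standard; see Sridharan (2012) and Rakhlin et al. (2015a,b). We give them in the forms that we use.

**Proof of (2).** Repeat each of $x_1,\dots,x_T$ exactly $k$ times. The coefficient of $x_t$ is then a sum of $k$ random signs. It is symmetric, and its expected absolute value is at least $\sqrt{k/2}$ by Khintchine's inequality. Applying Jensen's inequality to the absolute values gives $kT\,\mathfrak R_{kT}\ge\sqrt{k/2}\;T\,\mathfrak R_T$.

For the second estimate, fix $x_1,\dots,x_{8T}\in\mathcal X$ and draw signs $\sigma_i$. Given the signs, let the observations be i.i.d. copies of $h\mapsto-\sigma_i\langle x_i,h\rangle$, with $i$ uniform in $[8T]$. For a suitable choice of the $x_i$, the expected optimal error is arbitrarily close to $-\mathfrak R_{8T}\le-\mathfrak R_T/4$.

Reveal the sampled indices and their signs to the learner. The unsampled indices contribute zero to its expected error. There are at most $T$ sampled indices, and they contribute at least $-\mathfrak R_T/8$. The expected excess error is therefore at least $\mathfrak R_T/8$ in the limit. ■

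**Sequential complexities.** The sequential Rademacher complexity $\mathfrak R^{\rm seq}_T$ is defined like $\mathfrak R_T$, except that $x_t$ may depend on $\sigma_1,\dots,\sigma_{t-1}$.

A complete binary tree is *shattered with margin $\alpha$* if its internal nodes $v$ carry pairs $(x_v,s_v)\in\mathcal X\times[-1,1]$ and its leaves carry hypotheses, subject to the following condition. Every hypothesis $h$ below the right child of $v$ satisfies $\langle x_v,h\rangle\ge s_v+\alpha$, and every one below its left child satisfies $\langle x_v,h\rangle\le s_v-\alpha$.

Rakhlin et al. (2015a) prove that $\mathfrak R_T^{\rm seq}\to0$ if and only if, for each $\alpha>0$, trees shattered with margin $\alpha$ have bounded depth.

**Regret.** If $H$ is weakly compact, then
$$\mathrm{Reg}_T\le2T\,\mathfrak R^{\rm seq}_T. \tag{7}$$
To see this, define for $G\in\mathfrak B^*$
$$\Phi_n(G)=\sup_{\mathbf x}\ \mathbb E_\sigma\sup_{h\in H}\Big\langle G+2\sum_{i=1}^n\sigma_ix_i(\sigma_1,\dots,\sigma_{i-1}),\,h\Big\rangle ,$$
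where the $x_i$ take values in $\mathcal X$. This function is convex and Lipschitz. Any subgradient $w\in\mathfrak B^{**}$ satisfies $\langle y,w\rangle\le\sup_{h\in H}\langle y,h\rangle$ for all $y\in\mathfrak B^*$. By separation and weak compactness, $w\in H$.

At round $t$, write $G=y_1+\dots+y_{t-1}$ and $\Phi=\Phi_{T-t}$, and play $h_t\in\partial\Phi(G)$. Let $-y_t\in\mathcal X$ be a subgradient at $h_t$ of a convex 1-Lipschitz extension of $f_t$ to $\mathfrak B$. Then
$$\begin{aligned}\Phi(G+y_t)-\langle y_t,h_t\rangle&\le\Phi(G+y_t)+\Phi(G-y_t)-\Phi(G)\\&\le\tfrac12\Phi(G+2y_t)+\tfrac12\Phi(G-2y_t)\\&\le\Phi_{T-t+1}(G).\end{aligned}$$
Summing over $t$ gives $\sup_h\sum_t\langle y_t,h-h_t\rangle\le\Phi_T(0)=2T\mathfrak R^{\rm seq}_T$. Since $f_t(h_t)-f_t(h)\le\langle y_t,h-h_t\rangle$, this proves (7).

## Appendix B. Discrepancy Measure

For weights $\mathbf q$ and a set $H_{\mathcal A}$ of hypothesis sequences, Kuznetsov and Mohri (2016) use
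$$\mathrm{disc}(\mathbf q)=\sup_{\mathbf h\in H_{\mathcal A}}\Big|\sum_{t=1}^Tq_t\big(\mathcal L_{T+1}(h_t)-\mathcal L_{t+1}(h_t)\big)\Big| .$$
Under (1), this is at most $\Delta$ for all $\mathbf q$ in the simplex and all $H_{\mathcal A}\subseteq H^T$, even if they are chosen from the data. The same holds for $\mathrm{disc}_0(\mathbf q)$.

Suppose that sublinear regret is impossible. Theorem 4 then rules out every excess error guarantee of the form $\omega(\mathrm{disc}(\mathbf q))+\epsilon_T$, valid for all $\mathcal F$-valued processes, where $\omega$ is nondecreasing, $\omega(0+)=0$ and $\epsilon_T\to0$.

The losses in Lemma 1 also have the supervised form $L(h(X),Y)$. Each is a maximum of finitely many linear functionals. Let $X$ be the list of these functionals, let $h(X)$ be the vector of their values at $h$, and take $Y=0$ and $L(y',y)=\max_i(y'_i-y_i)$. The list depends only on the window and on the digits outside it, so the proof is unchanged.

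## Appendix C. Proofs

**Proof of Lemma 2.** Suppose first that $H$ is not weakly compact. By a criterion of James (1964), there are $\gamma>0$ and infinite sequences $x_i\in\mathcal X$, $h_j\in H$ with $\langle x_i,h_j\rangle\ge\gamma$ for $i\le j$ and $\langle x_i,h_j\rangle=0$ for $i>j$. These give the required ladders.

Otherwise, (7) shows that $\mathfrak R^{\rm seq}_T\not\to0$. Hence, for some $\alpha>0$, there are arbitrarily deep trees shattered with margin $\alpha$. We extract ladders by the classical argument of Hodges (1997); see Alon et al. (2019) and Jung et al. (2020) for versions in learning theory.

We use the Ramsey property of trees: for any $D$ and any finite number of colors, every coloring of the internal nodes of a deep enough binary tree has a monochromatic subtree of depth $D$. Here a subtree is an embedding that preserves left and right descendants. Such a subtree of a shattered tree is shattered, with hypotheses taken from the original leaves.

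First color the nodes by the approximate value of $s_v$. In a monochromatic subtree, all the $s_v$ can be replaced by a single value $s$, with the margin reduced to $\gamma=\alpha/2$.

Now take any leaf hypothesis $h_1$, and color each internal node according to whether $\langle x_v,h_1\rangle\ge s$. Pass to a monochromatic subtree, and let $x_1$ be the functional at its root. If the common color is "$\ge s$", keep the part below the left child of the root. Otherwise keep the part below the right child. In either case, every remaining functional $x$ and remaining hypothesis $h$ satisfy
$$|\langle x_1,h\rangle-\langle x,h_1\rangle|\ge\gamma .$$
Repeat this step in the remaining tree. If the initial tree is deep enough, this produces a $\gamma$-ladder of any prescribed length. ■

**Proof of Lemma 3.** Property (b) will follow from the bounded alternation argument for indiscernible sequences in model theory (Simon, 2015).

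Choose $n$ with $\mathfrak R_n<\delta/4$. Let $\Gamma=(\delta/2)\mathbb Z\cap[-1,1]$ and $M=2n|\Gamma|$. Fix $N\ge n$; shorter rulers are obtained by truncation. We apply Ramsey's theorem twice to a sufficiently long $\gamma$-ladder.

First, color each pair $i<j$ by the values $\langle x_i,h_j\rangle$ and $\langle x_j,h_i\rangle$, rounded down to multiples of $\delta$. On a homogeneous subsequence, let $a$ and $b$ be these two values, before rounding, for its first pair. Then $|b-a|\ge\gamma$. Moreover, $\langle x_i,h_j\rangle$ is within $\delta$ of $a$ when $i<j$, and within $\delta$ of $b$ when $i>j$. Replacing every $x_i$ by $-x_i$ if necessary, assume $b-a\ge\gamma$.

Second, color each tuple $i_1<\dots<i_n$ by the set of pairs $(s,\sigma)\in\Gamma\times\{\pm1\}^n$ for which some $h\in H$ satisfies, for every $l\le n$,
$$\langle x_{i_l},h\rangle\ge s+\delta/2\ \text{ if }\sigma_l=1,\qquad\langle x_{i_l},h\rangle\le s\ \text{ if }\sigma_l=-1. \tag{8}$$
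There are finitely many colors. Pass to a homogeneous subsequence of length $2N+1$ and renumber it. Put $c_i=x_{2i+1}$ for $0\le i\le N$, and $u_j=h_{2j}$ for $j\in[N]$.

If $i<j\le i'$, then $\langle c_{i'}-c_i,u_j\rangle\ge b-a-2\delta\ge\gamma-2\delta$. This proves (a).

Suppose that (b) fails for some $h$. Order the offending intervals and keep every second one. This gives at least $n|\Gamma|$ pairs of endpoints, with each pair lying strictly before the next. In each pair, the two values $\langle c_i,h\rangle$ differ by more than $\delta$. Hence, for some $s\in\Gamma$, one of them is at most $s$ and the other is at least $s+\delta/2$. By the pigeonhole principle, $n$ of the pairs share the same $s$.

For any $\sigma\in\{\pm1\}^n$, choose from the $l$th of these pairs the endpoint with the higher value if $\sigma_l=1$, and the other endpoint otherwise. The resulting tuple satisfies (8). Thus the common color contains $(s,\sigma)$ for every $\sigma$. By homogeneity, a single tuple $i_1<\dots<i_n$ realizes all these patterns, and so
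$$\mathfrak R_n\ge\mathbb E_\sigma\sup_{h\in H}\frac1n\sum_{l=1}^n\sigma_l\Big(\langle x_{i_l},h\rangle-s-\frac\delta4\Big)\ge\frac\delta4 .$$
This contradicts the choice of $n$, which proves (b). ■
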